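# On the Error Floor of Projected Log-Linear Policy Gradient

Claude

*Autonomous unpublished manuscript*

## Abstract

Projected policy gradient takes a tabular softmax gradient step and then projects the logits onto the span of the features. The change in value caused by the projection is called the bias. The known guarantee has an error floor of order $\sqrt b$ for bias $b$, with a constant that depends on the trajectory and can be infinite. We study the floor when the constant may depend only on the number of states $S$, the number of actions $K$, the discount factor $\gamma$ and the step size. We assume exact gradients, a uniform initial state distribution and policy, and a constant step size of at most $(1-\gamma)^3/8$. For fixed $\gamma\in(0,1)$ and $S,K\ge5$, the worst-case floor as $b\to0$ lies between two powers of $b$ whose exponents are both $2^{-\Theta(SK)}$. The lower bound holds in linear MDPs with $SK-1$ orthonormal features and summable bias. Its exponent is exponentially small in $K$ even with five states. The upper bound holds for every feature matrix.

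## 1 Motivation

A natural way to analyze policy gradient (PG) with function approximation is to compare each update with the tabular update. Aghaei et al. [n.d.] do this for log-linear policies. If projecting the $t$-th tabular update changes the value by $b_t$, their Theorem 4.3 bounds the sub-optimality gap $\delta_t$ by

$$\min_{t<T}\delta_t\le \frac{\sqrt{2L}}{\mu}\sqrt{\frac{\delta_0+\sum_{t<T}b_t}{T}},\tag{1}$$

where $L$ is the smoothness constant. They summarize this as a rate of $\mathcal O(\sqrt{1/T+b})$.

The coefficient $\mu$ is at most the infimum, over the run, of the probability of an optimal action. In the tabular setting this infimum is positive. Under projection it depends on the same errors that $b_t$ measures, so (1) does not say how small the bias must be to guarantee a given accuracy.

We show that a uniformly small bias does guarantee a small gap, for arbitrary features. However, the exponent $1/2$ must be replaced by one that is exponentially small in the number of state-action pairs. A vanishing *average* bias, which is the quantity in (1), does not imply convergence to an optimal policy.

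## 2 Problem Formulation

Consider an MDP with $S$ states, $K\ge2$ actions, transition function $\mathcal P$, rewards $r\in[0,1]$ and discount factor $\gamma\in(0,1)$. The initial state is uniform. Logits $z\in\mathbb R^{SK}$ define the policy $\pi(a|s)\propto e^{z(s,a)}$, with value $V$, advantage $A$ and objective $J(z)=\frac1S\sum_sV(s)$. The gradient $g=\nabla J(z)$ satisfies

$$g(s,a)=d(s)\,\pi(a|s)\,A(s,a),\qquad \sum_a g(s,a)=0,\tag{2}$$

where $d(s)\in[1/S,\,1/(1-\gamma)]$ is the unnormalized discounted occupancy. The objective is $L$-smooth with $L=8/(1-\gamma)^3$ [Agarwal et al., 2021; Mei et al., 2020, Lemma 7].

Let $P$ be the orthogonal projector onto the column space of a feature matrix $\Phi$. Fix $0<\eta\le1/L$, so that $\eta|g(s,a)|\le1/8$. Projected PG [Aghaei et al., Algorithm 1], started at the uniform policy, is

$$z_0=0,\qquad z_{t+1/2}=z_t+\eta g_t,\qquad z_{t+1}=Pz_{t+1/2}=z_t+\eta Pg_t .$$

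A subscript $t$ means evaluation at $z_t$. We define the bias, the total bias and the residual by

$$b_t=|J(z_{t+1})-J(z_{t+1/2})|,\qquad B_T=\sum_{t<T}b_t,\qquad e_t=(I-P)g_t .$$

The gaps are $G_t(s)=V^*(s)-V_t(s)$ and $\delta_t=\frac1S\sum_sG_t(s)$. We study the worst-case error floor

$$\mathcal F(b)=\sup\Big\{\lim_{t\to\infty}\delta_t:\ \sup_t b_t\le b\Big\},$$

where the supremum ranges over all $r$, $\mathcal P$ and $\Phi$ for the given $S,K,\gamma,\eta$.

Throughout, $c$ and $C$ are positive constants that depend **only on $S,K,\gamma,\eta$** and may change between occurrences. We write $x\asymp y$ for $cy\le x\le Cy$. Norms are Euclidean. We call an MDP *linear* if $r$ and every function $\mathcal P(s'|\cdot,\cdot)$ lie in the feature span [Jin et al., 2020].

Our two exponents are

$$\kappa_-=2^{N-1}+1\ \text{ with }\ N=(S-3)\Big\lfloor\frac{K-2}{3}\Big\rfloor,\qquad \kappa_+=3^{H_\gamma SK}\ \text{ with }\ H_\gamma=\frac{11}{1-\gamma}\ln\frac{16}{1-\gamma}.$$

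For $S,K\ge5$ and all sufficiently small $b$, Theorems 4.5 and 4.6 give

$$c\,b^{1/(2\kappa_-)}\le\mathcal F(b)\le C\,b^{1/(2\kappa_+)}.\tag{3}$$

For fixed $\gamma$, both $\kappa_-$ and $\kappa_+$ are $2^{\Theta(SK)}$. With five states, the lower bound has exponent $1/6$ for five actions, and exponent below $10^{-6}$ for 32 actions.

## 3 Related Work

Table 1 compares the closest results.

*Table 1: Results for softmax PG with exact gradients and a constant step size.*

| Work | Parameterization | Result | Qualification |
|---|---|---|---|
| Mei et al. [2020] | tabular | gap $\mathcal O(1/T)$ | trajectory-dependent constant |
| Li et al. [2023] | tabular | $S^{2^{\Omega(1/(1-\gamma))}}$ iterations | constant accuracy, large $S$, $\gamma$ near 1 |
| Lin et al. [2025] | linear | failure with realizable rewards | bandits, chosen initialization |
| Aghaei et al. [n.d.] | linear | gap $\mathcal O(\sqrt{1/T+b})$ | trajectory-dependent constant |
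| Theorem 4.5 | linear | floor at least $c\,b^{1/(2\kappa_-)}$ | $S,K\ge5$, small $b$ |
| Theorem 4.6 | linear | gap at most $C(1/T+\sqrt b)^{1/\kappa_+}$ | uniform over MDPs and features |

Agarwal et al. [2021] proved asymptotic convergence of tabular softmax PG, using the conservation of the sum of the logits in each state. Mei et al. [2020] obtained the $\mathcal O(1/T)$ rate, and Liu et al. [2024] extended it to all constant step sizes. For bandits with linear features, Mei et al. [2023] and Lin et al. [2025] study feature conditions for global convergence and show that approximation error does not characterize it. Their counterexamples do not relate the limiting gap to the projection bias. Lin et al. [2026] control a KL-based projection error for the natural policy gradient (NPG).

The closest construction is that of Li et al. [2023]. They use a chain of three-action states along which a delay is repeatedly raised to the power $1.5$. We borrow their idea of compounding delays through an intermediate action. We arrange the states in a cycle so that each compounds the delay $\Omega(K)$ times. We also add a feature constraint that makes the delay permanent while causing very little bias.

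Our upper bound uses the non-uniform smoothness of Mei et al. [2021], which we reprove in the form needed. Its counting of actions by the size of their optimal advantage follows the strongly polynomial analyses of policy iteration by Ye [2011] and Hansen et al. [2013].

## 4 Main Results

### 4.1 Properties of the Algorithm

**Lemma 4.1.** *For every MDP, every feature matrix, and all $t$ and $s$:*

*(a) $\delta_t-\delta_{t+1}\ge\frac\eta2\|Pg_t\|^2$ and $\delta_t-\delta_{t+1}\ge\frac\eta2\|g_t\|^2-b_t$.*

*(b) $V_{t+1/2}(s)\ge V_t(s)$.*

*(c) $b_t\le\eta\|e_t\|(\|e_t\|+\|e_{t+1}\|)$.*

*(d) $\|g_t\|\le C\delta_t$ and $\|e_t\|\le C(\sqrt{b_t}+\|g_t\|^2)$. Moreover, $G_{t+1}(s)\le G_t(s)+C_1\|g_t\|\|e_t\|$ for a constant $C_1$.*

*Proof.* Part (a) is the ascent inequality for the steps $\eta Pg_t$ and $\eta g_t$.

For (b), Eq. (2) shows that $\sum_a\pi_{t+1/2}(a|s)A_t(s,a)$ is a positive multiple of $\sum_ag_t(s,a)(e^{\eta g_t(s,a)}-1)\ge0$. The policy improvement theorem then applies.

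For (c), apply smoothness at $z_{t+1}$, using $z_{t+1/2}-z_{t+1}=\eta e_t$ and $\langle g_{t+1},e_t\rangle=\langle e_{t+1},e_t\rangle$.

For (d), the advantages in state $s$ have mean zero and are at most $G_t(s)$. Hence $\sum_a\pi_t(a|s)|A_t(s,a)|\le2G_t(s)$, which gives the first claim.

The gradient formula for a fixed initial state gives $\|\nabla V(s)\|\le S\|g\|$, and so $\|\nabla A(s,a)\|\le C\|g\|$. The gradients of $\log\pi(a|s)$ and $\log d(s)$ are bounded by $C$, the latter because $d(s)\ge1/S$. Differentiating (2) therefore gives $\|\nabla^2J\|\le C\|\nabla J\|$. By Grönwall's inequality, every $z$ within distance $\eta\|g_t\|$ of $z_t$ satisfies

$$\|\nabla J(z)\|\le C\|g_t\|,\qquad \|\nabla J(z)-g_t\|\le C\|g_t\|^2 .$$

This ball contains the segment from $z_{t+1}$ to $z_{t+1/2}$. Integrating $\nabla J$ along the segment gives $b_t\ge\eta\|e_t\|^2-C\|g_t\|^2\|e_t\|$, which implies the second claim. Integrating $\nabla V(s)$ and using (b) gives the third. □

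### 4.2 Error Floors

#### 4.2.1 Lower Bound

The hard MDP has a *ring* of $n=S-3\ge2$ states $s_1,\dots,s_n$, indexed modulo $n$. Its other three states are the *sink*, the *lock* and the *timer*. We specify costs $1-r$ in place of rewards. The sink is absorbing and has cost zero.

**The ring.** An action at $s_j$ has *profile* $f(x)=f(0)+wx$ if it costs $f(0)$, moves to $s_{j-1}$ with probability $w/\gamma$, and otherwise moves to the sink. For a small $\epsilon>0$ and $1\le j\le N$, put

$$\lambda=\frac{\gamma(1-\gamma)}{64K},\qquad w_j=\lambda^{2(N-j+1)},\qquad x_1=\epsilon,\qquad x_{j+1}=\lambda^3w_jx_j .$$

Note that $x_j\asymp\epsilon$ for every $j$. The ring has the following actions.

| Action | Location | Profile |
|---|---|---|
| *pair* $j$ (two identical actions), $1\le j\le N$ | $s_j$ | $w_j(x_j/\lambda+\lambda x)$ |
| *single* $j$, $1\le j\le N$ | $s_j$ | $w_j(x_j+x)$ |
| one *final* action | every ring state | $\lambda x$ |
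| $n_0=K-1-3\lfloor (K-2)/3\rfloor\ge1$ *bad* actions | every ring state | $1$ |

Order the profiles as bad, pair 1, single 1, pair 2, …, single $N$, final. From each to the next, the intercept falls and the slope rises by a factor of at least $1/\lambda$. Say that $a'$ *beats* $a$ at $x$ if $f_a(x)\ge8f_{a'}(x)$. We need three facts.

- **(P1)** For $x\in[x_j/4,x_j]$, single $j$ beats every other action. Its profile is at most $2w_jx_j$, while all others are at least $w_jx_j/(4\lambda)$.
- **(P2)** For $x\ge x_j/\lambda^2$, pair $j$ beats every later action. Its profile is at most $2\lambda w_jx$, while later ones are at least $w_jx$.
- **(P3)** For $x\le1/(1-\gamma)$, the final action beats the bad actions.

**The lock and the timer.** Let $\theta=\gamma w_Nx_N/(2K)\asymp\epsilon$, and let $0<\beta\le\theta/(4K)$ be chosen later. In the lock, actions $+$ and $-$ cost $\theta$ and $\theta+4\beta$ and move to the sink. The other $K-2$ actions, called *exits*, cost zero and move to $s_N$. In the timer, action $1$ costs zero, the others cost $\beta$, and all move to the sink.

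Every state has optimal cost zero, so $G_t(s)$ is the expected discounted cost from $s$.

**The features.** Define vectors $\nu_1$ and $\nu_2$ by

$$\langle z,\nu_1\rangle=z(\text{lock},+)-z(\text{lock},-),\qquad \langle z,\nu_2\rangle=z(\text{timer},1)-\frac1{K-1}\sum_{a\ne1}z(\text{timer},a).$$

Let $\nu=\nu_1-4\nu_2$, and let the columns of $\Phi$ be an orthonormal basis of $\nu^\perp$. We have $\langle r,\nu\rangle=4\beta-4\beta=0$, and each $\mathcal P(s'|\cdot,\cdot)$ is orthogonal to both $\nu_1$ and $\nu_2$. The MDP is therefore linear.

**Dynamics of the ring.** The projection does not change ring coordinates, and the ring cannot reach the lock or the timer. By Lemma 4.1(b), $G_t(s)$ is nonincreasing at every ring state.

Fix a ring state $s=s_j$, write $s^-=s_{j-1}$, and define

$$y_t(a)=e^{-z_t(s,a)},\qquad m_t=\min_ay_t(a),\qquad h_t=\frac{\eta\,d_t(s)}{\sum_ae^{z_t(s,a)}}\asymp m_t .$$

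By (2), $\prod_ay_t(a)=1$, so $m_t\le1$. An action *leads* at time $t$ if $y_t(a)=m_t$. We regard $h_t$ as the increment of a local clock. For $t\ge1$, set

$$\tau_t=\sum_{k<t}h_k,\qquad \bar x_t=\frac1{\tau_t}\sum_{k<t}h_kG_k(s^-),\qquad L_t(a)=\sum_{k<t}h_k\ell_k(a)=\tau_tf_a(\bar x_t),$$

where $\ell_k(a)=f_a(G_k(s^-))$. The average $\bar x_t$ is nonincreasing, and $\tau_t\bar x_t$ is nondecreasing.

**Lemma 4.2.** *At every ring state and for all $t\ge1$:*

*(a) $y_t(a)\le1+2L_t(a)$.*

*(b) If $a'$ beats $a$ at $\bar x_t$, then $y_t(a)\ge y_t(a')+L_t(a)/4>y_t(a')$.*

*Moreover, $\tau_t\to\infty$ and $\bar x_t\to0$.*

*Proof.* The update is $y_{t+1}(a)=F(y_t(a),A_t(s,a))$, where $F(y,A)=ye^{-h_tA/y}$ and $A_t(s,a)=G_t(s)-\ell_t(a)$. The exponent equals $-\eta g_t(s,a)\in[-1/8,1/8]$. Thus $y_{t+1}(a)-y_t(a)\le2h_t\ell_t(a)$, which proves (a).

For (b), write $v=h_tA/y$, so that $\partial_yF=e^{-v}(1+v)$ and $\partial_AF=-h_te^{-v}$. Move between the arguments of the two actions as follows. Start from the action with the smaller $y$, increase $y$ first, and then change $A$. Along this path $|v|\le\min\{1/8,\eta\|Pg_t\|\}$, and $\partial_yF\in[1-v^2,1]$. Hence $X_t=y_t(a)-y_t(a')$ satisfies

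$$X_{t+1}=\alpha_tX_t+\omega_th_t\big(\ell_t(a)-\ell_t(a')\big),$$

with $\alpha_t\in[1-\eta^2\|Pg_t\|^2,1]$ and $\omega_t\in[e^{-1/8},e^{1/8}]$.

Lemma 4.1(a) gives $\sum_t\eta^2\|Pg_t\|^2\le2\eta\delta_0\le1/4$, so every product of consecutive $\alpha_t$ lies in $[3/4,1]$. Since $X_0=0$ and $\ell_t\ge0$, we obtain $X_t\ge L_t(a)/2-2L_t(a')\ge L_t(a)/4$. This is positive because $G_0(s^-)\ge1/K$.

If $\tau_t$ were bounded, (a) would bound every $y_t(a)$. Then $\prod_ay_t(a)=1$ would keep $m_t$ away from zero, a contradiction.

Finally, suppose that some ring state has a positive limiting gap, and choose the state with the largest limit. The advantage of its final action has a positive limit. Since $\tau_t\to\infty$, the $y$-value of that action would eventually become negative, which is impossible. All ring gaps therefore tend to zero, and so does $\bar x_t$. □

The identity $\prod_ay_t(a)=1$ makes the clock much faster when a pair leads than when a single leads. A state runs its clock under a pair while it waits for its predecessor. It must then double that clock under a single, which roughly squares the waiting time.

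**Lemma 4.3 (Delay).** *There is a constant $c_0$ such that, for all sufficiently small $\epsilon$ and every admissible $\beta$,*

$$\gamma\,G_t(s_N)\ge2\theta\qquad\text{for all }t\le T_*:=\lfloor c_0\,\epsilon^{-\kappa_-}\rfloor .$$

*The same holds if $P$ is replaced by the identity.*

*Proof.* Let $t_j$ be the last time at which single $j$ leads, and put $t_j=0$ for $j\le0$. This time exists because all actions lead at time zero, and the final action eventually beats single $j$. A leading action has probability at least $1/K$, so monotonicity gives

$$G_t(s_j)\ge w_jx_j/K\qquad\text{for }t\le t_j.\tag{4}$$

Work at state $s_j$. Let $u$ be the first time with $\bar x_u\le x_j$, and set

$$\xi=\epsilon\tau_u,\qquad W=\xi^K\epsilon^{-n_0}.$$

Since $\tau_ux_j\ge\tau_u\bar x_u\ge h_0G_0(s^-)\ge c$, we have $\xi\ge c$ and $W\ge c/\epsilon$. Since $h_t\le C$, for small $\epsilon$ we also have $u\ge2$ and $\tau_{u-1}\ge\tau_u/2$.

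*The slow interval.* Suppose that $t\ge u$ and $\tau_t\le2\tau_u$. Then

$$x_j\ge\bar x_t\ge\tau_{u-1}\bar x_{u-1}/\tau_t\ge x_j/4 .$$

By (P1) and Lemma 4.2(b), single $j$ leads. Each bad action has $y_t(a)\ge c\xi/\epsilon$, and every remaining action other than single $j$ has $y_t(a)\ge c\xi$. Thus $1/m_t\ge cW/\xi$, and so $h_t\le C\xi/W$. Doubling the clock takes at least $c\tau_uW/\xi$ steps, which gives

$$t_j\ge cW/\epsilon\ge c\,\epsilon^{-2}.\tag{5}$$

*The fast interval.* Let $j\ge2$, and assume inductively that $t_i\ge2t_{i-1}$ for $1\le i<j$. Consider $t_{j-n}<t\le t_{j-1}$. Eq. (4) gives $\bar x_t\ge w_{j-1}x_{j-1}/K\ge x_j/\lambda^2$, so $t<u$.

By (P2), (P3) and Lemma 4.2(b), a leader at time $t$ cannot be bad, final, or a single of index at least $j$. The other singles at this state have indices at most $j-n$, and they have led for the last time. A leader therefore belongs to a pair, and its identical copy also leads.

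Bounding the other $K-2$ factors of $\prod_ay_t(a)$ by $1+2L_u(a)$ gives

$$m_t^{-2}\le C\xi^{K-2}\epsilon^{-n_0}=CW/\xi^2 .$$

Each such step advances the clock by at least $c\xi/\sqrt W$. Hence $t_{j-1}-t_{j-n}\le C\sqrt W/\epsilon$. Since $n\ge2$, the left side is at least $t_{j-1}/2$. Combining this with (5),

$$\epsilon t_j\ge c\,(\epsilon t_{j-1})^2 .$$

Because $\epsilon t_{j-1}\ge c/\epsilon$, this implies $t_j\ge2t_{j-1}$ for small $\epsilon$ and closes the induction. Iterating gives $\epsilon t_N\ge c\,\epsilon^{-2^{N-1}}$, and (4) finishes the proof.

The constants do not involve $\beta$. The only property of the features that we used is that $P$ preserves ring coordinates. □

The timer changes so slowly that tying it to the lock causes little bias. It nevertheless has time to separate the logits of $+$ and $-$ before the ring converges, and this keeps the exits from recovering.

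**Lemma 4.4 (Locking).** *Let $\beta=M/T_*$ for a sufficiently large constant $M$. For all sufficiently small $\epsilon$ and all $t\ge0$,*

$$G_t(\mathrm{lock})\ge c\,\epsilon,\qquad \|e_t\|\le\frac{C\beta}{1+\beta t}.$$

*Moreover, the probability of the exits tends to zero.*

*Proof.* Since $\kappa_-\ge3$, this $\beta$ is admissible for small $\epsilon$. The constants below do not depend on $M$.

By symmetry, the exits have equal logits, as do actions $2,\dots,K$ of the timer. Let $p_t$ be the total probability of the exits, and let $\pi_\pm$ be the probabilities of $\pm$ at time $t$. Define

$$v_t=\langle z_t,\nu_1\rangle,\qquad \chi_t=\frac{z_t(\text{lock},+)+z_t(\text{lock},-)}2-z_t(\text{lock},\text{exit}),$$

$$\zeta_t=\gamma G_t(s_N)-\theta,\qquad \psi_t=\frac\eta S\,p_t(1-p_t)\,\zeta_t .$$

The sequence $\zeta_t$ is nonincreasing and at least $-\theta$. By Lemma 4.3, it is at least $\theta$ for $t\le T_*$.

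We have $\pi_+-\pi_-=(1-p_t)\tanh(v_t/2)$. The feature constraint gives $\langle z_t,\nu_2\rangle=v_t/4$, so the timer plays action $1$ with probability $q_t=e^{v_t/4}/(e^{v_t/4}+K-1)$. Both states have occupancy $1/S$. Eq. (2) now yields

$$\eta\langle g_t,\nu_1\rangle=\tanh(v_t/2)\,\psi_t+\frac{4\eta\beta}S\,\pi_-(1+\pi_+-\pi_-),\qquad \langle g_t,\nu_2\rangle=\frac{K\beta\,q_t(1-q_t)}{(K-1)S}.$$

With $\omega=2/\|\nu\|^2\in(0,1)$, we have $\langle Pg_t,\nu_1\rangle=(1-\omega)\langle g_t,\nu_1\rangle+4\omega\langle g_t,\nu_2\rangle$. The projection does not change $\chi_t$. Whenever $v_t\ge0$ and $\chi_t\ge-1$, it follows that

$$v_{t+1}-v_t=(1-\omega)\tanh(v_t/2)\,\psi_t+F_t,\qquad\text{where }F_t\asymp\beta e^{-v_t/4},\tag{6}$$

$$\chi_{t+1}-\chi_t=\frac K{2(K-2)}\Big(\psi_t-\frac{4\eta\beta}S\,p_t\pi_-\Big),\tag{7}$$

$$\|e_t\|\le C\big(\min\{1,v_t\}|\psi_t|+\beta e^{-v_t/4}\big),\qquad p_t\asymp e^{-\chi_t-v_t/2},\qquad 1-p_t\ge c.\tag{8}$$

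Any such step with $v_{t+1}-v_t\ge F_t/2$ increases $e^{v_t/4}$ by at least $c_1\beta$, for a constant $c_1$.

*Up to time $T_*$.* Here $\zeta_t\ge4K\beta$, so the subtracted term in (7) is at most $\psi_t/K$. Both $v_t$ and $\chi_t$ increase from zero, and

$$e^{v_t/4}\ge1+c_1\beta t,\qquad \chi_{t+1}-\chi_t\ge\Big(\frac12+\frac1{2K}\Big)\psi_t.\tag{9}$$

The sequence $R_t=e^{-\chi_t}\zeta_t$ is nonincreasing, and $\psi_t\asymp R_te^{-v_t/2}$. If $t<T_*$ and $v_t\le1$, then (6) gives $v_{t+1}\le v_te^{\psi_t/2}+C\beta$. Using (9) and $\psi_t\le1$,

$$v_{t+1}R_{t+1}\le e^{-\psi_t/(2K)}v_tR_t+C\beta R_t\le(1-c\psi_t)\,v_tR_t+C\beta\psi_t .$$

By induction, $v_tR_t\le C\beta$ up to and including the first time that $v_t>1$. From then on, monotonicity gives $R_t\le C\beta$. Therefore

$$\min\{1,v_t\}\,R_t\le C\beta\qquad\text{for }t\le T_*.\tag{10}$$

For large $M$, (9) gives $v_{T_*}>1$, and so $R_{T_*}\le C\beta$.

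*After time $T_*$.* We prove by induction that $e^{v_t/4}\ge1+c_1\beta t$ and $\chi_t\ge\chi_{T_*}-1$. Suppose that both hold from time $T_*$ through time $t$. Both $|\zeta_t|$ and $4\beta$ are at most $\zeta_{T_*}$, so

$$|\psi_t|+|\chi_{t+1}-\chi_t|\le Cp_t\zeta_{T_*}\le CR_{T_*}e^{-v_t/2}\le C\beta e^{-v_t/2}.\tag{11}$$

Since $e^{-v_t/4}\le1/(c_1M)$, a large $M$ ensures $|\psi_t|\le F_t/2$. This gives the first claim at time $t+1$. The total decrease of $\chi$ since time $T_*$ is at most

$$\sum_{k\ge T_*}\frac{C\beta}{(c_1\beta k)^2}\le \frac CM\le1,$$

which gives the second.

Eqs. (8), (10) and (11) show that $\|e_t\|\le C\beta e^{-v_t/4}\le C\beta/(1+\beta t)$ for all $t$. Eq. (8) also gives $p_t\to0$ and $G_t(\mathrm{lock})\ge(1-p_t)\theta\ge c\epsilon$. □

**Theorem 4.5 (Lower bound).** *Let $S,K\ge5$, $\gamma\in(0,1)$ and $0<\eta\le1/L$. For every sufficiently small $b>0$, there is a linear MDP with $SK-1$ orthonormal features on which projected PG, with the uniform initialization of Section 2, satisfies*

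$$\sup_{t\ge0}b_t\le b,\qquad \sum_{t=0}^\infty b_t\le\sqrt b,\qquad \inf_{t\ge0}\delta_t\ge c\,b^{1/(2\kappa_-)} .$$

*Also, for every sufficiently large $T$, there is an MDP on which $P=I$ gives zero bias and $\delta_T\ge c\,T^{-1/\kappa_-}$.*

*Proof.* Lemmas 4.1(c) and 4.4 give $b_t\le C\beta^2/(1+\beta t)^2$. Hence $\sup_tb_t\le C\beta^2$ and $\sum_tb_t\le C\beta$, where $\beta\le C\epsilon^{\kappa_-}$. Lemma 4.4 also gives $\delta_t\ge c\epsilon$ for all $t$. Take $\epsilon$ to be a small constant multiple of $b^{1/(2\kappa_-)}$.

For the last claim, take $\epsilon\asymp T^{-1/\kappa_-}$ with $T_*\ge T$, and apply Lemma 4.3. □

The average bias $B_T/T$ tends to zero on the linear instance. Consequently, no bound $\min_{t<T}\delta_t\le f(1/T+B_T/T)$ with $f(0^+)=0$ holds in general, even if $f$ may depend on the instance. This is consistent with (1): the exits are the optimal actions of the lock, so $\mu=0$.

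The instance has no approximation error. Every $Q^\pi$ and $A^\pi$ lies in the feature span, and the logits $kQ^*$ approach an optimal policy as $k\to\infty$. In particular, the projected NPG method of Aghaei et al. has zero bias here and coincides with tabular NPG, which converges to the optimal value [Agarwal et al., 2021].

#### 4.2.2 Upper Bound

The next theorem shows that no feature matrix can make the exponent smaller than $2^{-\mathcal O(SK)}$ at a fixed discount factor.

**Theorem 4.6 (Upper bound).** *In the setting of Section 2, for every MDP, every feature matrix and every $T\ge1$,*

$$\delta_T\le C\Big(\frac1T+\min\Big\{B_T,\ \max_{t<T}\sqrt{b_t}\Big\}\Big)^{1/\kappa_+},$$

*where $C$ depends only on $S,K,\gamma,\eta$.*

Appendix A contains the proof. Letting $T\to\infty$ gives the upper bound in (3). For $S,K\ge5$, Theorem 4.5 shows that the exponent cannot exceed $1/\kappa_-$ for any of the three quantities $1/T$, $B_T$ and $\max_t\sqrt{b_t}$.

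## 5 Conclusion and Future Work

For exact projected PG with uniform initialization and a constant step size of at most $1/L$, a uniform bound on the bias controls the gap without any trajectory-dependent coefficient. At a fixed discount factor and for $S,K\ge5$, the best exponent in such a guarantee is $2^{-\Theta(SK)}$. This remains true for linear MDPs whose features omit a single direction.

Our bounds determine the logarithm of the exponent up to a factor depending on $\gamma$. We have not determined its exact value or optimized the constants, and the lower bound concerns small $b$ at a fixed problem size. It does not cover fewer than five states or actions. We also leave open the corresponding question for the stochastic method of Aghaei et al.

## References

A. Agarwal, S. M. Kakade, J. D. Lee, and G. Mahajan. On the theory of policy gradient methods: Optimality, approximation, and distribution shift. *JMLR*, 22(98), 2021.

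M. Aghaei, A. de Andrade, Q. Lin, and S. Vaswani. On the convergence rates of log-linear policy gradient methods. Manuscript, Simon Fraser University, n.d.

T. D. Hansen, P. B. Miltersen, and U. Zwick. Strategy iteration is strongly polynomial for 2-player turn-based stochastic games with a constant discount factor. *Journal of the ACM*, 60(1), 2013.

C. Jin, Z. Yang, Z. Wang, and M. I. Jordan. Provably efficient reinforcement learning with linear function approximation. In *COLT*, 2020.

G. Li, Y. Wei, Y. Chi, and Y. Chen. Softmax policy gradient methods can take exponential time to converge. *Mathematical Programming*, 2023. arXiv:2102.11270.

M. Q. Lin, J. Mei, M. Aghaei, M. Lu, B. Dai, A. Agarwal, D. Schuurmans, C. Szepesvári, and S. Vaswani. Rethinking the global convergence of softmax policy gradient with linear function approximation: The case of multi-armed bandits. arXiv:2505.03155, 2025.

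M. Q. Lin, R. Asad, K. Tan, H. Ishfaq, C. Szepesvári, and S. Vaswani. Optimistic actor-critic with parametric policies for linear Markov decision processes. arXiv:2603.28595, 2026.

J. Liu, W. Li, and K. Wei. Elementary analysis of policy gradient methods. arXiv:2404.03372, 2024.

J. Mei, C. Xiao, C. Szepesvári, and D. Schuurmans. On the global convergence rates of softmax policy gradient methods. In *ICML*, 2020.

J. Mei, Y. Gao, B. Dai, C. Szepesvári, and D. Schuurmans. Leveraging non-uniformity in first-order non-convex optimization. In *ICML*, 2021.

J. Mei, B. Dai, A. Agarwal, M. Ghavamzadeh, C. Szepesvári, and D. Schuurmans. Ordering-based conditions for global convergence of policy gradient methods. In *NeurIPS*, 2023.

Y. Ye. The simplex and policy-iteration methods are strongly polynomial for the Markov decision problem with a fixed discount rate. *Mathematics of Operations Research*, 36(4), 2011.

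## A Proof of Theorem 4.6

This appendix uses only Section 2 and Lemma 4.1. Symbols that were local to the lower bound are reused.

### A.1 Reduction to a bounded perturbation

It suffices to prove

$$TB_T\le1\quad\Longrightarrow\quad\delta_T\le CT^{-1/\kappa_+}.\tag{12}$$

To see this, let $\bar b$ be the minimum in the theorem. The case $\bar b>1$ is trivial. Otherwise, let $T'=\min\{T,\lfloor1/\bar b\rfloor\}$, with $T'=T$ if $\bar b=0$. Then $T'B_{T'}\le1$ and $1/T'\le1/T+2\bar b$, while $\delta_T\le\delta_{T'}$ by Lemma 4.1(a).

Assume that $TB_T\le1$. We may also assume that $\delta_T^3\ge1/T$, since $\kappa_+\ge3$. Then $B_T\le\delta_t^3$ for all $t\le T$. Lemma 4.1(a) gives $\sum_{k=t}^{T-1}\|g_k\|^2\le C(\delta_t+B_T)\le C\delta_t$. By Lemma 4.1(d) and the Cauchy–Schwarz inequality,

$$\sum_{k<T}\|e_k\|\le C\big(\sqrt{TB_T}+1\big)\le C,\tag{13}$$

$$E_t:=C_1\sum_{k=t}^{T-1}\|g_k\|\|e_k\|\le C\sqrt{\delta_tB_T}+C\delta_t^2\le C\delta_t^2 .$$

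Let $D_t=\max_sG_t(s)$ and $\Psi_t=D_t+2E_t$. By Lemma 4.1(d), $G_t(s)+E_t$ is nonincreasing for each $s$. Therefore $\Psi_t$ is nonincreasing, and for $j\le t\le T$,

$$D_t\le\Psi_t\le D_t+CD_t^2,\qquad \max\{D_j-D_t,\ G_t(s)-G_j(s)\}\le\Psi_j-\Psi_t.\tag{14}$$

For a fixed state $s$, define

$$y_t(a)=\exp\Big(-\eta\sum_{k<t}g_k(s,a)\Big),\qquad m_t=\min_ay_t(a).$$

By (13), $-\log y_t(a)$ differs from $z_t(s,a)$ by at most $C$. Hence $\pi_t(a|s)\asymp m_t/y_t(a)$. For $t\le T$, Eq. (2) then gives

$$\prod_ay_t(a)=1,\qquad y_{t+1}(a)\le2y_t(a),\qquad y_{t+1}(a)-y_t(a)=-\omega_t(a)\,m_tA_t(s,a),\tag{15}$$

with $\omega_t(a)\asymp1$. Finally, writing $\Delta(s,a)=V^*(s)-Q^*(s,a)$, we have

$$A_t(s,a)=G_t(s)-\Delta(s,a)-\gamma\sum_{s'}\mathcal P(s'|s,a)G_t(s').\tag{16}$$

### A.2 The length of a plateau

The next lemma bounds the length of a plateau by a power of an earlier time. The power counts only the actions whose $\Delta$ lies between the gaps at the two times, up to constant factors. Put $\sigma=(1-\gamma)/4$.

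**Lemma A.1.** *Let $t\le T$ and $D=D_t$, and let $t_0$ be the first time with $\Psi_{t_0}\le\Psi_t+\sigma D$. Either $t-t_0\le CD^{-2K}$, or there is $k<t_0$ such that*

$$t-t_0\le CD^{-2K}(k+1)^{2n},\qquad n=\#\{(s,a):\ \sigma D<\Delta(s,a)<2\Psi_k\}.$$

*Proof.* Fix a state $s$ with $G_t(s)=D$. The set $O=\{a:\Delta(s,a)\le\sigma D\}$ is nonempty. Define

$$U=\min_{a\in O}y_{t_0}(a),\qquad W=\prod_a\max\{y_{t_0}(a),U\}.$$

*Bounding the plateau by $W$.* For $t_0\le j\le t$, Eq. (14) gives $G_j(s)\ge(1-\sigma)D$ and $D_j\le(1+\sigma)D$. By (16), each $a\in O$ has

$$A_j(s,a)\ge(1-\gamma-3\sigma)D=\sigma D .$$

The $y$-value of the action attaining $U$ stays positive, so (15) implies $\sum_{j=t_0}^{t-1}m_j\le CU/D$. On this interval, every action therefore satisfies

$$y_j(a)\le y_{t_0}(a)+CU/D\le(C/D)\max\{y_{t_0}(a),U\}.$$

Since $1/m_j$ is a product of $K-1$ of these values, $1/m_j\le CD^{-(K-1)}W/U$. It follows that

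$$t-t_0\le CD^{-K}W.\tag{17}$$

*Evaluating $W$ at an earlier time.* Let

$$I=\Big\{0\le k<t_0:\ \sum_{j=k+1}^{t_0-1}m_j\le c_2U\Big\}.$$

By (15), we can choose the constant $c_2$ so that $y_{t_0}(a)\le2y_k(a)+U/2$ for all $k\in I$ and all $a$. For $k\in I\cup\{t_0\}$, this gives

$$W\le4^K\prod_a\max\{1,U/y_k(a)\},\qquad y_k(a)\ge U/4\ \text{ for }a\in O.\tag{18}$$

If $0\in I\cup\{t_0\}$, then $y_0\equiv1$ gives $U\le4$ and $W\le16^K$, and the first alternative holds. Otherwise, the definition of $I$ implies $\sum_{k\in I}m_k>c_2U$.

Call $a$ *eliminated* at time $k$ if $\Delta(s,a)\ge2\Psi_k$. An eliminated action remains so. By (16), its advantage is at most $-D$ until time $t$, so each step $j$ increases its $y$-value by at least $cDm_j$.

For a constant $c_3$, consider the times $k<t_0$ at which a given action $a$ is eliminated and $y_k(a)\le c_3DU$. These times form an interval, over which $y(a)$ increases by at most $2c_3DU$. The sum of $m_k$ over this interval is therefore at most $Cc_3U$.

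Choose $c_3$ small and remove these intervals from $I$, for all actions. The remaining times satisfy $\sum m_k\ge c_2U/2$. Since $\sum_{k\ge0}(k+1)^{-2}<2$, one of them has

$$m_k\ge\frac{c_2U}{4(k+1)^2}.$$

Consider the product in (18) at this time. Actions in $O$ contribute at most $4$ each, and eliminated actions at most $C/D$ each. At most $n$ actions remain, and each contributes at most $\max\{1,U/m_k\}\le C(k+1)^2$. Thus $W\le CD^{-K}(k+1)^{2n}$, and (17) gives the claim. □

### A.3 Counting scales

By (14), there is a constant $\varepsilon_0\le1$ such that $\Psi_t\le\varepsilon_0$ implies $\Psi_t\le2D_t$. Let $q=1+\sigma/2$ and $\varepsilon_{-1}=\infty$. For $j\ge0$, define

$$\varepsilon_j=\varepsilon_0q^{-j},\qquad T_j=1+\#\{0\le t\le T:\Psi_t>\varepsilon_j\}.$$

First we show that $T_0\le C$. If $\Psi_t>\varepsilon_0$, then $D_t\ge c$, and Lemma A.1 gives $t\le C(t_0+1)^{2SK}$. Either $t_0=0$, or $\Psi_{t_0-1}>\Psi_t+c$ and we can repeat the argument at time $t_0-1$. Since $\Psi_0\le C$, there are at most $C$ repetitions. Hence $t\le C$.

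Next define $N_0=0$ and

$$N_j=\sum_{l=1}^j\#\{(s,a):\ \sigma\varepsilon_l/2<\Delta(s,a)<2\varepsilon_{l-2}\}.$$

A given pair is counted for at most $3+\ln(4/\sigma)/\ln q$ indices $l\ge2$, and possibly for $l=1$. Since $\ln q\ge(1-\gamma)/9$,

$$N_j\le\Big(4+\frac9{1-\gamma}\ln\frac{16}{1-\gamma}\Big)SK\le(H_\gamma-1)SK.\tag{19}$$

Suppose that $j\ge1$ and $T_j>T_{j-1}$. Apply Lemma A.1 at $t=T_j-2$, the last time with $\Psi_t>\varepsilon_j$. Here $\Psi_t\le\varepsilon_0$, so $D_t\ge\Psi_t/2>\varepsilon_j/2$. Every $k<t_0$ has $\Psi_k>q\Psi_t>\varepsilon_{j-1}$, and hence $t_0\le T_{j-1}-1$.

If the lemma supplies a time $k$, then $\varepsilon_i<\Psi_k\le\varepsilon_{i-1}$ for some $0\le i<j$, and $k+1\le T_i$. The intervals $(\sigma\varepsilon_l/2,\,2\varepsilon_{l-2})$ for $i<l\le j$ cover $(\sigma D_t,\,2\Psi_k)$, so $n\le N_j-N_i$. In all cases,

$$T_j\le T_{j-1}+C\varepsilon_j^{-2K}M_j,\qquad M_j=\max_{0\le i<j}T_i^{\,2(N_j-N_i)}\ge1 .$$

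The sequence $M_j$ is nondecreasing, and $\varepsilon_j^{-2K}$ grows geometrically. Summing gives $T_j\le Y_jM_j$ with $Y_j=C_2\varepsilon_j^{-2K}$, where we take the constant $C_2$ large enough that $T_0\le Y_0$. Since $1+2m\le3^m$ for integers $m\ge0$,

$$1+2(N_j-N_i)\,3^{N_i}\le3^{N_j}.$$

Induction on $j$ now gives $T_j\le Y_j^{\,3^{N_j}}$.

Finally, take the least $j\ge0$ with $\varepsilon_j<\delta_T$. Then $\varepsilon_j\ge c\,\delta_T$. Also $\Psi_t\ge\delta_T>\varepsilon_j$ for all $t\le T$, so $T_j=T+2$. By (19) and $2K\le3^{SK}$,

$$T\le\big(C\delta_T^{-2K}\big)^{3^{N_j}}\le C\,\delta_T^{-\kappa_+}.$$

This proves (12) and the theorem. □
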